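# On admissible plug-in predictive densities under integrated absolute error loss, with applications to a bounded normal mean

Claude

*Autonomous unpublished manuscript*

**Abstract:** For $X\sim p(x-\mu)$ and $Y\sim q(y-\mu)$, with $\mu$ in a closed subset of $\mathbb R^d$, we determine which plug-in densities $q(y-\hat\mu(X))$ are admissible among all predictive densities under integrated $L^1$ loss. We assume that $p$ and $q$ are continuous, spherically symmetric and strictly unimodal, and that likelihood ratios have no ties. Admissibility then holds if and only if $\hat\mu$ is a fixed parameter value or a likelihood ratio test between two parameter values. No plug-in density is minimax on a compact connected parameter space with more than one point. For the normal model, we also establish the inadmissibility of normal densities with modified variance, of posterior predictive densities for non-degenerate priors and, when $d=1$, of all non-degenerate location mixtures. For a univariate bounded normal mean, the constant and two-point rules are the only admissible predictive densities that are real analytic in $y$.

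**MSC 2020 subject classifications:** Primary 62C15; secondary 62C07, 62C20, 62F30.

**Keywords and phrases:** Admissibility, bounded mean, minimaxity, plug-in density, predictive density estimation, total variation.

## 1. Introduction

For independently distributed
$$X\sim p_\mu(x)=p(x-\mu),\qquad Y\sim q_\mu(y)=q(y-\mu),\qquad x,y\in\mathbb R^d, \tag{1.1}$$
we consider estimating the density $q_\mu$ from $X$. The densities $p$ and $q$ are known, and $\mu$ belongs to a non-empty closed set $\Theta\subset\mathbb R^d$. A predictive density $\hat q$ is a jointly measurable family of probability densities $\hat q_x(y)$. Its risk under integrated $L^1$ loss, which is twice the total variation distance, is
$$R(\mu,\hat q)=\mathbb E_\mu\|\hat q_X-q_\mu\|_1 . \tag{1.2}$$
A plug-in density has $\hat q_x=q_{\hat\mu(x)}$ for some measurable $\hat\mu:\mathbb R^d\to\mathbb R^d$.

Our starting point is an observation of Marchand, Perron and Yadegari (2017, Corollary 6.1 and Remark 6.1). For a normal mean in $[-m,m]$ and $0\le\lambda\le m$, plugging in $\lambda\operatorname{sgn}(X)$ gives a density that is admissible among *all* predictive densities. It is natural to ask which other estimators have this property. Candidates include the restricted maximum likelihood estimator, Bayes estimators for the dual point estimation loss, and finer step functions.

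We show that only the immediate generalizations of $\lambda\operatorname{sgn}(X)$ qualify. Call a plug-in density a **two-point rule** if $\hat\mu$ is almost everywhere equal either to a constant in $\Theta$, or to
$$\hat\mu(x)=\begin{cases} b&\text{if } p_b(x)>k\,p_a(x),\\ a&\text{otherwise,}\end{cases} \tag{1.3}$$
for some distinct $a,b\in\Theta$ and $k>0$. The following conditions are in force unless otherwise stated.

**(C1)** $p$ and $q$ are continuous and strictly decreasing functions of the Euclidean norm. In particular, they are positive.

**(C2)** For $a\ne b$ and $k>0$, the set $\{x:p_b(x)=kp_a(x)\}$ is Lebesgue null.

**Remark 1.1.** *Condition (C2) holds whenever $p$ is real analytic, so that normal and Student models are covered. By the normal model we mean $X\sim N_d(\mu,\sigma^2I_d)$ and $Y\sim N_d(\mu,I_d)$. The unit variance is only a choice of scale.*

The standing of plug-in densities depends on the loss. They form a complete class for location families under Wasserstein loss (Matsuda and Strawderman, 2021). In normal models, large classes of them are improved by variance expansion under Kullback-Leibler loss (Aitchison, 1975; Fourdrinier et al., 2011) and $\alpha$-divergence loss (L'Moudden and Marchand, 2019).

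For $L^1$ loss, the closest work is that of Kubokawa, Marchand and Strawderman (2017). They improve on the particular density $q(y-X)$: by Stein estimation for $d\ge4$ and, for $d=1$ under logconcavity assumptions, by scale expansion or by using a parametric restriction. They also point out that two-point priors have plug-in Bayes densities. The admissibility of two-point rules is therefore essentially due to them and to Marchand, Perron and Yadegari (2017).

Our main contribution is the converse, for arbitrary estimators, dimensions and closed parameter spaces (Theorem 3.1). We then show that, in the normal model, the usual alternatives to plugging in are inadmissible as well (Theorem 3.3). For a univariate bounded normal mean, this extends to all real analytic densities other than two-point rules (Theorem 3.4). One consequence is that, in the normal model with compact $\Theta$, only rules that ignore the data are admissible under both $L^1$ and Hellinger losses (Corollary 4.1).

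Section 2 develops a necessary condition for admissibility. Subsections 3.1 and 3.2 treat plug-in densities and explicit improvements, while Subsections 3.3 and 3.4 treat the wider classes. Section 4 gives examples and examines the role of the assumptions.

## 2. Notations, definitions, and preliminary results

We write $|A|$ for Lebesgue measure, $\bar q(r)$ for the value of $q$ on the sphere of radius $r$, and $\phi,\Phi$ for the $N(0,1)$ pdf and cdf. Risk functions are continuous, since
$$|R(\mu,\hat q)-R(\mu',\hat q)|\le\|q_\mu-q_{\mu'}\|_1+2\|p_\mu-p_{\mu'}\|_1 .$$
Given $\hat q$, define the gain of a competitor $\tilde q$ by
$$\Delta_{\tilde q}(\mu)=\tfrac12\{R(\mu,\hat q)-R(\mu,\tilde q)\}=\int p_\mu(x)\int(\tilde q_x\wedge q_\mu-\hat q_x\wedge q_\mu)\,dy\,dx. \tag{2.1}$$
The gain is concave in $\tilde q$.

A *prior* is a non-zero Borel measure $\pi$ on $\Theta$ that is finite on compact sets. We say that $\hat q$ is **weakly Bayes** for $\pi$ if $\int\Delta_{\tilde q}\,d\pi\le0$ for every $\tilde q$ whose gain is non-negative outside some compact set. Proper Bayes rules are weakly Bayes.

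The first lemma uses an idea of Brown (1980): an admissible procedure that can be improved near infinity must be Bayes in a generalized sense. Under $L^1$ loss, every procedure can be improved near infinity.

**Lemma 2.1.** *An admissible predictive density is weakly Bayes for some prior.*

**Proof.** Choose $\eta>0$ and a bounded set $W\subset\mathbb R^d\times\mathbb R^d$ of positive measure on which $\hat q_x(y)\ge2\eta$. With $W_x$ its section at $x$, define the predictive density
$$q^*_x=\hat q_x-\eta\,\mathbb I_{W_x}+\eta\,|W_x|\,q .$$
For large $\|\mu\|$, we have $q_\mu<\eta$ on all the $W_x$. Both minima in (2.1) then equal $q_\mu$ on $W_x$, while $q_x^*\ge\hat q_x$ off $W_x$. If $|W_x|>0$, the latter inequality is strict, and $\{q_\mu>\hat q_x\}$ has positive measure because the two densities differ. Hence $\Delta_{q^*}>0$ outside a compact set $S\subset\Theta$.

Let $\mathcal C$ be the space of continuous, compactly supported functions on $\Theta$, and set
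$$\mathcal G=\{g\in\mathcal C: g\le\lambda\Delta_{\tilde q}\text{ for some }\lambda\ge0\text{ and some }\tilde q\}.$$
By concavity, $\mathcal G$ is a convex cone. It contains the non-positive members of $\mathcal C$. By admissibility, it contains no non-negative function other than $0$.

Fix a non-zero $g_0\ge0$ in $\mathcal C$ that is positive on $S$, and define
$$N(g)=\inf\{c\in\mathbb R:g-cg_0\in\mathcal G\}.$$
For some $c_0$, the function $\Delta_{q^*}+c_0g_0$ is positive on $\Theta$. Each $g\in\mathcal C$ lies below a positive multiple of it, so $N(g)<\infty$. If $g-cg_0$ and $-g-c'g_0$ belong to $\mathcal G$, then so does $-(c+c')g_0$, which forces $c+c'\ge0$. Thus $N$ is finite and sublinear.

By the Hahn-Banach theorem, there is a linear functional $\Lambda\le N$ on $\mathcal C$. It is non-positive on $\mathcal G$, hence a positive functional. It is non-zero because $\Lambda(-g_0)\le N(-g_0)\le-1$. The Riesz theorem represents it by a prior $\pi$.

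Finally, suppose $\Delta_{\tilde q}\ge0$ outside a compact set. Take $\chi_n\in\mathcal C$ equal to $1$ on that set, with $0\le\chi_n\uparrow1$. Then $\chi_n\Delta_{\tilde q}\in\mathcal G$, and monotone convergence gives $\int\Delta_{\tilde q}\,d\pi\le0$. □

**Remark 2.1.** *For compact $\Theta$, we will also use a classical fact in the tradition of Wald (1950), valid for any convex loss with continuous risks. If $g$ is continuous and no risk function is everywhere strictly below $g$, then some probability $\pi$ satisfies $\int R(\mu,\tilde q)\,d\pi\ge\int g\,d\pi$ for all $\tilde q$. To see this, separate the open convex set $\{f\in C(\Theta):f<g\}$ from the convex set of continuous functions that lie above some risk function.*

Set $\nu_x(d\mu)=p_\mu(x)\pi(d\mu)$, which may a priori be an infinite measure. The next result is the familiar quantile condition for absolute error. The level $t(x)$ is a Lagrange multiplier for the constraint $\int\hat q_x=1$.

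**Lemma 2.2.** *Let $\hat q$ be weakly Bayes for $\pi$. For almost every $x$, there exists $t(x)\in[0,\infty)$ such that*
$$\nu_x\{\mu:q_\mu(y)>\hat q_x(y)\}\ \le\ t(x)\ \le\ \nu_x\{\mu:q_\mu(y)\ge\hat q_x(y)\} \tag{2.2}$$
*for almost every $y$. We call such $x$ regular. If $x$ is regular and $\hat q_x$ is continuous and positive, then (2.2) holds for every $y$.*

**Proof.** Denote the outer terms of (2.2) by $u(x,y)\le v(x,y)$. Since $v$ is finite wherever $\hat q_x(y)>0$, it suffices for the first claim to prove $\operatorname{ess\,sup}_yu\le\operatorname{ess\,inf}_yv$ for almost every $x$.

Suppose not. Then, for some rational $t>0$ and a non-null set of $x$, both $\{y:u>t\}$ and $\{y:v<t\}$ have positive measure. On the second set $\hat q_x>0$, since otherwise $v=\nu_x(\Theta)>t$. We can therefore find $n$ and a bounded set $E$ of positive measure such that, for $x\in E$, the disjoint sets
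$$A_x=\{y:\|y\|\le n,\ u>t\},\qquad B_x=\{y:\|y\|\le n,\ v<t,\ \hat q_x\ge1/n\}$$
both have measure at least $1/n$. For $0<\epsilon\le1/(2n^2)$, modify $\hat q$ on $E$ only, to
$$\tilde q_x=\hat q_x+\epsilon\left(\frac{\mathbb I_{A_x}}{|A_x|}-\frac{\mathbb I_{B_x}}{|B_x|}\right).$$

Write $\Delta_{\tilde q}=\epsilon(I_\epsilon-J_\epsilon)$, where $I_\epsilon,J_\epsilon\in[0,1]$ come from the integrals over $A_x$ and $B_x$ in (2.1). Since $\tilde q_x\ge1/(2n)$ on $B_x$, the function $J_\epsilon$ vanishes outside a compact set that does not depend on $\epsilon$. The weak Bayes property thus gives $\int I_\epsilon\,d\pi\le\int J_\epsilon\,d\pi$.

The right and left derivatives of $z\mapsto z\wedge w$ are $\mathbb I(w>z)$ and $\mathbb I(w\ge z)$. Fatou's lemma and dominated convergence therefore yield
$$\liminf_{\epsilon\to0}\int I_\epsilon\,d\pi\ge\int_E\frac1{|A_x|}\int_{A_x}u\,dy\,dx>t|E|>\int_E\frac1{|B_x|}\int_{B_x}v\,dy\,dx=\lim_{\epsilon\to0}\int J_\epsilon\,d\pi,$$
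a contradiction.

If $\hat q_x$ is continuous and positive, the sets in (2.2) stay in a compact set while $y$ stays bounded. By Fatou's lemma, $u(x,\cdot)$ is then lower semicontinuous and $v(x,\cdot)$ is upper semicontinuous. This extends (2.2) to every $y$. □

**Lemma 2.3.** *Let $X\sim N_d(\mu,\sigma^2I_d)$ and let $\hat q$ be weakly Bayes for $\pi$.*

**(a)** *We have $\int e^{k\|\mu\|}d\nu_x<\infty$ for all $k$ and $x$. In particular, the posterior $P_x=\nu_x/\nu_x(\Theta)$ exists, and $P_x(A)$ is continuous in $x$ for each Borel set $A$.*

**(b)** *Let $x$ be regular and set $\tau(x)=t(x)/\nu_x(\Theta)$. If $\hat q_x$ is not a translate of $q$, then $0<\tau(x)<1$, and $P_x\{b\}\le\tau(x)$ for every point $b$.*

**Proof.** For (a), let $x$ be regular. The set $\{\hat q_x\ge\bar q(1)\}$ has finite measure. Hence every open ball $B$ of radius $1/2$ far enough from the origin contains a point $y$ at which (2.2) holds and $\hat q_x(y)<\bar q(1)$. Since $q_\mu(y)>\bar q(1)$ for $\mu\in B$, we get $\nu_x(B)\le t(x)$. It follows that $\int e^{-\|\mu\|}d\nu_x<\infty$.

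Now $d\nu_x/d\nu_0\propto e^{x\cdot\mu/\sigma^2}$. Regular points are dense, so for each $k>0$ there are finitely many regular $x_i$ with $\max_i x_i\cdot\mu\ge\sigma^2(k+1)\|\mu\|$ for all $\mu$. This gives $\int e^{k\|\mu\|}d\nu_0<\infty$, and (a) follows.

For (b), if $\tau(x)=0$, then (2.2) and Fubini's theorem give $q_\mu\le\hat q_x$ almost everywhere for some $\mu$. If $\tau(x)=1$, they give $q_\mu\ge\hat q_x$. Either way $\hat q_x=q_\mu$, which is excluded. Finally, $q_b>\hat q_x$ on a set of positive measure, so the first inequality in (2.2) gives $P_x\{b\}\le\tau(x)$. □

## 3. Main results

Condition (2.2) is easy to meet for a single $x$. For instance, $q_a$ meets it whenever $a$ carries half of the posterior mass. The results below come from requiring the same prior to serve for almost all $x$.

### 3.1. Situations where a plug-in density is admissible

**Theorem 3.1.** *Consider model (1.1) with closed $\Theta\subset\mathbb R^d$, under (C1) and (C2). A plug-in density is admissible among all predictive densities if and only if it is a two-point rule. Moreover, a plug-in density that is weakly Bayes for $\pi$ is a two-point rule, and $\hat\mu(x)$ is an atom of $\pi$ for almost every $x$.*

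**Proof.** The constant rule $q_a$ is the only rule with zero risk at $a$, so it is admissible. For (1.3), write
$$kR(a,\tilde q)+R(b,\tilde q)=\int\{kp_a(x)\|\tilde q_x-q_a\|_1+p_b(x)\|\tilde q_x-q_b\|_1\}\,dx .$$
By the triangle inequality, the integrand is uniquely minimized by $q_b$ when $p_b>kp_a$, and by $q_a$ when $p_b<kp_a$. By (C2), the rule is unique Bayes and hence admissible.

For the converse, Lemma 2.1 reduces matters to the last assertion of the theorem. We prove it in three steps.

**(i) A half-space condition.** Let $x$ be regular and $a=\hat\mu(x)$. Taking $y=a$ on the right of (2.2) gives $t(x)\le\nu_x\{a\}$. On the left, take $y=a+s\omega$ with $\omega$ a unit vector. The set appearing there is the open ball with centre $a+s\omega$ and radius $s$. As $s\to\infty$, these balls increase to a half-space, whence
$$\nu_x\{\mu:(\mu-a)\cdot\omega>0\}\le\nu_x\{a\}\quad\text{for all unit }\omega. \tag{3.1}$$
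Using the $2d$ signed coordinate directions, we find that (3.1) implies
$$0<\nu_x(\Theta)\le(2d+1)\,\nu_x\{a\}<\infty. \tag{3.2}$$
In particular, $a$ is an atom of $\pi$. For each atom $a$, let $E_a$ be the set of all $x\in\mathbb R^d$ satisfying (3.1). It is closed by Fatou's lemma, and $x\in E_{\hat\mu(x)}$ for regular $x$.

**(ii) The family $\{E_a\}$ is locally finite.** Fix $r>0$ and put $M(\mu)=\sup_{\|x\|\le r}p_\mu(x)$. Choose finitely many regular $x_i$ such that every $\mu$ satisfies $x_i\cdot\mu\ge(r+1)\|\mu\|$ for some $i$. For that $i$ and large $\|\mu\|$,
$$\|x_i-\mu\|^2\le\|\mu\|^2-2(r+1)\|\mu\|+\|x_i\|^2\le(\|\mu\|-r)^2 .$$
Thus $M(\mu)\le\sum_ip_\mu(x_i)$ outside a compact set, and (3.2) gives $\int M\,d\pi<\infty$.

If $E_a$ meets $\{\|x\|\le r\}$, then (3.2) also gives
$$(2d+1)M(a)\pi\{a\}\ge\inf_{\|x\|\le r}\nu_x(\Theta)>0 .$$
Only finitely many atoms can satisfy this.

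**(iii) Connectedness.** By (ii), the union of the $E_a$ is closed. It is also dense, so it equals $\mathbb R^d$. If the $E_a$ are pairwise disjoint, each is open as well as closed. Then only one is non-empty, and $\hat\mu$ is almost everywhere constant.

Otherwise, some $x$ lies in $E_a\cap E_b$ with $a\ne b$. The half-spaces $\{(\mu-a)\cdot(b-a)>0\}$ and $\{(\mu-b)\cdot(a-b)>0\}$ cover $\mathbb R^d$, so (3.1) yields
$$\nu_x(\Theta)\le\nu_x\{a\}+\nu_x\{b\}.$$
Hence $\pi$ is carried by $\{a,b\}$. With $k=\pi\{a\}/\pi\{b\}$, we obtain $E_a=\{p_b\le kp_a\}$ and $E_b=\{p_b\ge kp_a\}$. Condition (C2) now gives (1.3). □

**Corollary 3.1.** *Under (C1) and (C2), if $\Theta$ is compact, connected and has more than one point, then no plug-in density is minimax.*

**Proof.** Suppose that a plug-in density $\hat q$ is minimax, with maximum risk $v$. Clearly $v>0$. By Remark 2.1 with $g\equiv v$, it is Bayes for a probability $\pi$ and has risk $v$ at every atom of $\pi$. By Theorem 3.1, it is a two-point rule whose values are atoms. It is not constant, since the rule $q_a$ has zero risk at $a$.

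The two error probabilities of a non-constant test (1.3) add up to less than $1$. Therefore
$$2v=R(a,\hat q)+R(b,\hat q)<\|q_a-q_b\|_1 .$$
By connectedness, some $c\in\Theta$ is equidistant from $a$ and $b$. Spherical symmetry and the triangle inequality give
$$R(c,\hat q)=\|q_a-q_c\|_1=\|q_b-q_c\|_1\ge\tfrac12\|q_a-q_b\|_1>v,$$
a contradiction. □

### 3.2. Dominance results

When the distribution of $\hat\mu$ has a continuous part, an explicit improvement is obtained by cutting off the peak of $q$ and renormalizing. For $r>0$, set
$$\epsilon_r=\int(q-\bar q(r))_+\,dy,\qquad q^{[r]}=\frac{q\wedge\bar q(r)}{1-\epsilon_r}.$$

**Theorem 3.2.** *Assume (C1). Let $E$ be a set of positive measure on which $\hat\mu$ is bounded and takes each value only on a null set. Define $\tilde q_x(y)=q^{[r]}(y-\hat\mu(x))$ for $x\in E$, and $\tilde q_x=q_{\hat\mu(x)}$ otherwise. For all small enough $r$, the risk of $\tilde q$ is strictly smaller than that of the plug-in density at every $\mu\in\mathbb R^d$.*

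**Proof.** The gain is
$$\Delta_r(\mu)=\int_Ep_\mu(x)D_r(\mu-\hat\mu(x))\,dx,\qquad D_r(z)=\int(q^{[r]}\wedge q_z-q\wedge q_z)\,dy .$$
Since $q^{[r]}\ge q\wedge\bar q(r)$, we always have $D_r\ge-\epsilon_r$.

If $\|z\|\ge2r$, then $q_z\le\bar q(r)$ on $\{\|y\|\le r\}$. Hence $q^{[r]}\wedge q_z=\{q/(1-\epsilon_r)\}\wedge q_z$ everywhere, and
$$D_r(z)>0,\qquad \frac{D_r(z)}{\epsilon_r}\ge\int q\;\mathbb I\{(1-\epsilon_r)q_z\ge q\}\,dy\qquad\text{for }\|z\|\ge2r. \tag{3.3}$$

Suppose $\Delta_{r_n}(\mu_n)\le0$ with $r_n\to0$. By (3.3), $\mu_n$ lies within $2r_n$ of $\hat\mu(E)$, so we may assume $\mu_n\to\mu$. Apply Fatou's lemma to the non-negative integrands $p_{\mu_n}(1+D_{r_n}/\epsilon_{r_n})$, and use $\int_Ep_{\mu_n}\to\int_Ep_\mu$. Since $\hat\mu\ne\mu$ almost everywhere on $E$, we get
$$\liminf_n\frac{\Delta_{r_n}(\mu_n)}{\epsilon_{r_n}}\ge\int_Ep_\mu(x)\int q\;\mathbb I\{q_{\mu-\hat\mu(x)}>q\}\,dy\,dx>0,$$
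a contradiction. □

### 3.3. Variance expansions, Bayes densities and mixtures

**Theorem 3.3.** *Consider the normal model with closed $\Theta\subset\mathbb R^d$. A predictive density $\hat q$ is inadmissible in each of the following cases.*

**(a)** *For a non-null set of $x$, $\hat q_x$ is a normal density with covariance matrix other than $I_d$.*

**(b)** *For some $\beta>0$ and almost every $x$,*
$$\hat q_x(y)\propto\left(\int q_\mu^\beta(y)\,G_x(d\mu)\right)^{1/\beta}, \tag{3.4}$$
*where the $G_x$ are non-degenerate probability measures on $\mathbb R^d$ whose supports have a common closed convex hull $K$.*

**(c)** *$d=1$ and, for a non-null set of $x$, $\hat q_x=\int q_\mu\,G_x(d\mu)$ with $G_x$ any non-degenerate probability measure on $\mathbb R$.*

**Proof.** Suppose $\hat q$ is admissible, and take $\pi$ from Lemma 2.1. Consider a regular $x$ for which $\hat q_x$ is continuous, positive and not a translate of $q$. For a unit vector $\omega$, suppose that the limit
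$$\ell(\omega)=\lim_{s\to\infty}\frac1s\log\frac{\hat q_x(s\omega)}{q(s\omega)}$$
exists in $[-\infty,\infty]$. The corresponding limit for $q_\mu$ is $\mu\cdot\omega$. Letting $s\to\infty$ with $y=s\omega$ in (2.2), we obtain by Fatou's lemma
$$P_x\{\mu\cdot\omega>\ell(\omega)\}\le\tau(x)\le P_x\{\mu\cdot\omega\ge\ell(\omega)\}. \tag{3.5}$$
Since $0<\tau(x)<1$, the limit $\ell(\omega)$ must be finite.

**(a)** An eigenvector $\omega$ of the covariance matrix with eigenvalue other than $1$ gives $\ell(\omega)=\pm\infty$, a contradiction.

**(b)** For (3.4), we have $\ell(\omega)=\sup_{\mu\in K}\mu\cdot\omega$. As $\ell(\omega)+\ell(-\omega)>0$ for some $\omega$, the density is not a translate of $q$. Hence (3.5) applies and $K$ is compact.

Using (3.5) for $\omega$ and $-\omega$, together with $-\ell(-\omega)\le\ell(\omega)$, we get
$$P_x\{\mu\cdot\omega>\ell(\omega)\}\le\tau(x)\le P_x\{\mu\cdot\omega\le\ell(\omega)\}.$$
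The left side is thus at most $1/2$ for almost all $x$, and by continuity for all $x$. If $\pi$ charged this open half-space, its posterior probability would tend to $1$ along $x=s\omega$ as $s\to\infty$. So $\pi$ is carried by $K$.

Let $a,b$ be the endpoints of a diameter of $K$, and let $\omega=(b-a)/\|b-a\|$. Then $b$ and $a$ are the unique maximizer and minimizer of $\mu\cdot\omega$ on $K$. By (3.5), both have posterior mass at least $\tau(x)$. Lemma 2.3(b) then gives $P_x\{a\}=P_x\{b\}=\tau(x)>0$ for almost every $x$. This confines almost every $x$ to a hyperplane, a contradiction.

**(c)** Let $x$ be a regular point of the given set, and write $\tau=\tau(x)$. As in (b), the support of $G_x$ has a compact convex hull $[a,b]$ with $a<b$, which now depends on $x$. By (3.5), $\tau\le P_x[b,\infty)$.

Define $c>0$ by $e^{-c/2}=\int e^{-(b-\mu)^2/2}G_x(d\mu)$. For $s>0$,
$$\hat q_x(b+s)\le\phi(s)e^{-c/2}=\phi\big(\sqrt{s^2+c}\,\big).$$
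Put $\epsilon=\sqrt{s^2+c}-s$, which ranges over $(0,\sqrt c)$. Then $q_\mu(b+s)>\hat q_x(b+s)$ for all $\mu\in(b-\epsilon,b+c/\epsilon)$, so (2.2) gives
$$P_x(b-\epsilon,b+c/\epsilon)\le\tau\le P_x[b,\infty).$$
Hence $P_x[b,\infty)=\tau$ and $P_x(b-\epsilon,b)\le P_x[b+c/\epsilon,\infty)$. The last probability is $O(\epsilon^3)$ by Lemma 2.3(a). The symmetric argument applies at $a$.

Consequently $x$ belongs to some $N_n$, defined as the set of $x\in[-n,n]$ for which there exist $a,b\in[-n,n]$ with $b-a\ge1/n$ and
$$P_x(-\infty,a]=P_x[b,\infty)\ge\frac1n,\qquad P_x(a,a+\epsilon)+P_x(b-\epsilon,b)\le n\epsilon^3\quad\text{for all }\epsilon>0. \tag{3.6}$$
We show that $N_n$ is null, by a covering argument of the kind used for Sard's theorem.

There is a constant $C\ge1$ such that $dP_{x'}/dP_x\le C$ on $[-n,n]$ for all $x,x'\in[-n,n]$. Take $x<x'$ in $N_n$, with associated pairs satisfying $|a-a'|<\epsilon$ and $|b-b'|<\epsilon$. The half-lines $[b,\infty)$ and $[b',\infty)$ differ by a subset of $[-n,n]$ contained in $(b-\epsilon,b)$ or in $(b'-\epsilon,b')$. Their $P_{x'}$-probabilities therefore differ by at most $Cn\epsilon^3$. The same holds for the left half-lines.

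For small $\epsilon$, (3.6) at $x$ and at $x'$ now yields
$$e^{(x'-x)/(n\sigma^2)}\le e^{(x'-x)(b-a)/\sigma^2}\,\frac{P_x[b,\infty)}{P_x(-\infty,a]}\le\frac{P_{x'}[b,\infty)}{P_{x'}(-\infty,a]}\le\frac{1+Cn^2\epsilon^3}{1-Cn^2\epsilon^3}.$$
Thus $x'-x=O(\epsilon^3)$, uniformly for fixed $n$. Partition $[-n,n]^2$ into $O(\epsilon^{-2})$ squares of side less than $\epsilon$. The points of $N_n$ whose pair $(a,b)$ lies in a given square form a set of diameter $O(\epsilon^3)$. So $N_n$ has outer measure $O(\epsilon)$ and is null, contrary to the assumption in (c). □

Together with Theorem 3.1, part (c) shows that, in the univariate normal model, a rule whose values are location mixtures of $q$ is admissible if and only if it is a two-point rule.

### 3.4. Analytic predictive densities for a bounded normal mean

**Theorem 3.4.** *Let $X\sim N(\mu,\sigma^2)$, let $q$ satisfy (C1), and let $\Theta\subset[-m,m]$ be closed.*

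**(a)** *If $\hat q$ is admissible or minimax then, for almost every $x$, $\hat q_x$ agrees almost everywhere with a translate of $q$ on at least one of the half-lines $(-\infty,-m)$ and $(m,\infty)$.*

**(b)** *Suppose that $q$ and almost all $\hat q_x$ are real analytic on $\mathbb R$. Then $\hat q$ is admissible if and only if it is a two-point rule. If $\Theta=[-m,m]$ with $m>0$, then $\hat q$ is not minimax.*

**Proof.** For (a), $\hat q$ is weakly Bayes by Lemma 2.1 or Remark 2.1. Take a regular $x$ for which $\hat q_x$ is not a translate of $q$, so that $0<\tau(x)<1$.

For $y>m$, the map $\mu\mapsto q_\mu(y)$ is continuous and strictly increasing on $[-m,m]$. For almost every such $y$, (2.2) forces $q_{-m}(y)\le\hat q_x(y)\le q_m(y)$. Thus $\hat q_x(y)=q_c(y)$ for some $c=c(y)\in[-m,m]$, and
$$P_x(c,\infty)\le\tau(x)\le P_x[c,\infty).$$
If these inequalities determine $c$ uniquely, the conclusion holds on $(m,\infty)$. Otherwise, a rational $r$ strictly between two solutions satisfies $P_x(r,\infty)=\tau(x)$.

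The same reasoning applies on $(-\infty,-m)$. If the conclusion fails on both half-lines, there are therefore rationals $r,r'$ with
$$P_x(r,\infty)=P_x(-\infty,r')\in(0,1).$$
By the monotone likelihood ratio property, the left side is then strictly increasing in $x$ and the right side is strictly decreasing. Each pair $(r,r')$ accounts for at most one $x$, which proves (a).

For (b), part (a) and the identity theorem show that an admissible or minimax $\hat q$ is a plug-in density. Theorem 3.1 and Corollary 3.1 complete the proof. □

## 4. Examples and further observations

**Example 4.1** (Bounded normal mean). Take $p=q=\phi$ and $\Theta=[-m,m]$ with $m>0$. By Theorem 3.1, the admissible plug-in densities are exactly those with
$$\hat\mu(x)=a\,\mathbb I(x\le x_0)+b\,\mathbb I(x>x_0)\ \text{ a.e.},\qquad -m\le a\le b\le m,\quad x_0\in\mathbb R.$$
The odd members of this class are the estimators $\lambda\operatorname{sgn}(x)$ with $0\le\lambda\le m$. The list of Marchand, Perron and Yadegari (2017) thus contains every sign-equivariant admissible plug-in density.

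For the restricted maximum likelihood estimator, apply Theorem 3.2's construction with $E=(-m,m)$. We claim that dominance on $\Theta$ holds whenever $0<r\le m_1/25$, where $m_1=m\wedge1$.

Indeed, $\epsilon_r\le\frac23\phi(0)r^3$, so that $\kappa=-\log(1-\epsilon_r)\le0.3r^3$. For $2r\le|z|\le1$, (3.3) gives
$$D_r(z)/\epsilon_r\ge\Phi(-|z|/2-\kappa/|z|)\ge\Phi(-0.51)>0.3 .$$
For $\mu\in\Theta$, the set $E$ contains $(\mu,\mu+m_1)$ or $(\mu-m_1,\mu)$. Using $\phi(1)>0.24$, $\phi(0)<0.4$ and $D_r\ge-\epsilon_r$, we obtain
$$\Delta_r(\mu)/\epsilon_r\ge0.072\,(m_1-2r)-1.6\,r>0 .$$

**Example 4.2** (Admissibility among plug-in densities). In Example 4.1, the dual point estimation loss is $4\Phi(|\hat\mu-\mu|/2)-2$, which is strictly concave in $|\hat\mu-\mu|$. For a prior charging exactly $-m$, $0$ and $m$, the posterior expected loss is therefore minimized at one of these points, with ties for only finitely many $x$. The Bayes estimator is essentially unique, and it takes all three values if the prior mass at $0$ is large enough. Its plug-in density is admissible among plug-in densities, but inadmissible by Theorem 3.1. Point estimation duality alone cannot detect this.

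**Example 4.3** (Shrinkage and variance expansion). Theorem 3.1 excludes every continuous non-constant estimator. This covers $X$ in every dimension, projections onto closed convex sets with more than one point, and the positive-part James-Stein estimator. In the normal model, the scale expansions by which Kubokawa, Marchand and Strawderman (2017) improve on $q(y-X)$ are themselves inadmissible, by Theorem 3.3(a).

**Example 4.4** (Bayes densities for other losses). In the normal model, let $G_x$ be the posterior for a non-degenerate prior, which may be improper provided that the marginal is finite. Then (3.4) with $\beta=1$ is the posterior predictive density. With $\beta=(1-\alpha)/2$ and $|\alpha|<1$, it is the Bayes density (Corcuera and Giummolè, 1999) for the $\alpha$-divergence loss
$$\frac4{1-\alpha^2}\left(1-\int\hat q_x^{\,1-\beta}q_\mu^\beta\,dy\right). \tag{4.1}$$
The posteriors share a common support, so Theorem 3.3(b) shows that all these densities are inadmissible under $L^1$ loss.

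**Corollary 4.1.** *In the normal model with compact $\Theta\subset\mathbb R^d$, fix $|\alpha|<1$. The only predictive densities admissible under both $L^1$ loss and (4.1) are the constant rules $q_a$, $a\in\Theta$. This applies in particular to Hellinger loss, for which $\alpha=0$.*

**Proof.** The constant rules are admissible under both losses. Loss (4.1) is bounded and convex. Its risks are continuous, because Hölder's inequality gives
$$\int\hat q_x^{1-\beta}|q_\mu^\beta-q_{\mu'}^\beta|\,dy\le\|q_\mu-q_{\mu'}\|_1^\beta .$$
By Remark 2.1, with $g$ its own risk, a rule admissible under (4.1) is Bayes for some probability. By the equality case of Hölder's inequality, it has the form (3.4) with $G_x$ the posterior. Theorem 3.3(b) leaves only degenerate priors. □

**Remark 4.1.** *Strict unimodality cannot be weakened to unimodality in Theorem 3.1. Let $X$ be univariate normal and $\Theta=[-m,m]$. Let $q$ be continuous, even, unimodal and constant on $[-m,m]$. Then $q_\mu(y)$ is monotone in $\mu\in\Theta$ for every $y$. Under the uniform prior, plugging in the posterior median of $\mu$ gives the unique posterior median of $q_\mu(y)$ for all $y$ at once. This plug-in density is unique Bayes, hence admissible, and it takes a continuum of values.*

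**Remark 4.2.** *Boundedness cannot be dropped from Theorem 3.4(b). In the univariate normal model with $\Theta=\mathbb R$, take a normal prior, with posterior $N(cx,s^2)$. For $0<\tau<1$, let $\rho_\tau(z)>0$ solve*
$$\Phi\big((z+\rho)/s\big)-\Phi\big((z-\rho)/s\big)=\tau .$$
*The function $h(y)=\phi(\rho_\tau(y-cx))$ is analytic by the implicit function theorem. Its integral decreases continuously from $\infty$ to $0$ as $\tau$ increases, so some $\tau$ makes it a density. For each $y$, the value $h(y)$ uniquely maximizes $w\mapsto\int(w\wedge q_\mu(y))\,dP_x-\tau w$. The resulting rule is therefore unique Bayes and admissible. It is not a plug-in density, since $h<\phi(0)$ everywhere.*

## 5. Concluding remarks

Under (C1) and (C2), a plug-in density can be Bayes for integrated $L^1$ loss only when its centre is an atom of the posterior, at least as heavy as every open half-space whose boundary passes through that centre. A change from one such atom to another leaves no posterior mass for a third point. This explains why the known admissible examples come from two-point priors, and why there are no others.

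Two matters remain open. First, Theorem 3.3(c) is proved only for $d=1$. For $d\ge2$, our results do not cover all mixtures whose support depends on the data. Second, apart from Theorem 3.2, the inadmissibility proofs do not exhibit a dominating density, and we make no claim that the attainable gains are large. Finding an explicit admissible improvement on the restricted maximum likelihood plug-in density would be of interest.
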